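# The Recurrence of Robot Games with Dice on the Integer Grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a robot game with dice, two players add random vectors to a pair of integer counters. Each picks his distribution from a finite set, and one of them tries to reach the origin. We show that it is decidable whether he succeeds with probability one from every initial vector, provided that the displacement of a round is uniformly two-dimensional. The result extends to two-counter games with control locations in which every move has a chance of making each unit step into the target location. The algorithm uses Baker's theorem on linear forms in logarithms, and the threshold between the players can be transcendental. For dice of mean zero, under the same proviso, the sign of an explicit integral tells whether a return to a bounded set can be forced. This extends Pólya's recurrence theorem to games.

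## 1 Introduction

In a robot game [DR13], a reacher and an opponent alternately add vectors, taken from two finite sets, to a vector of integer counters. The reacher wants some round to end at the origin. Arul and Reichert [AR13] proved that these games are EXPTIME-complete on the line. Their algorithm rests on the regular shape of the winning set far from the origin, and they asked whether games on the grid have enough regularity to be solved too.

We study this question when the moves are imprecise: a player chooses a die, that is, a distribution on $\mathbb Z^2$, and the outcome is added to the counters. Without choices, the play is a random walk. A planar walk of mean zero returns to the origin almost surely, as Pólya [Pól21] showed for the simple walk. But this recurrence is borderline, and arbitrarily small choices of variance can destroy it. Expected displacements therefore do not determine the winner.

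We call a game *recurrent* if the reacher can almost surely bring the counters into some fixed finite set, from everywhere. Our results concern *regular* games. These may have control locations, but every round must end almost surely and its displacement must be uniformly two-dimensional.

- Recurrence of regular games is decidable, boundary cases included (Theorem 14).
- As a consequence, we can decide whether the reacher wins a regular robot game almost surely from every initial vector. We can also decide almost-sure winning from a given configuration in *noisy* two-counter games, where every move may produce each of the four unit steps into the target location (Corollary 15).
- For a regular robot game with dice of mean zero, let $s_{uv}(\theta)$ be the variance in direction $\theta$ of the sum of a reacher die $u$ and an opponent die $v$. The game is recurrent if, and only if,
$$\int_0^{2\pi}\max_v\,\min_u\ \frac{s'_{uv}(\theta)}{s_{uv}(\theta)}\,d\theta\ \le\ 0$$
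(Theorem 10). Exchanging the two sets of dice negates the integral, so the game is recurrent whenever both players own the same dice (Corollary 11).
- Without the assumption on the means, no algebraic criterion exists. We give a family of robot games with four dice per player whose threshold is transcendental (Theorem 16).

Counter games are usually undecidable in dimension two. This holds for deterministic counter reachability games [BJK10, Rei13], and for almost-sure reachability in decision processes with two nonnegative counters [ACMSS16]. Corollary 15 shows that an arbitrarily small amount of noise of the above kind restores decidability on $\mathbb Z^2$. Undecidability is also stated in [NPR20] for deterministic robot games in the plane; we do not rely on that statement. Stochastic games with one counter are studied in [BBE10].

The closest earlier work is in probability and analysis. Peres, Popov and Sousi [PPS13] consider walks in dimension at least three where one controller chooses among distributions of mean zero. They give sufficient conditions for transience, and recurrent examples. Armstrong, Sirakov and Smart [ASS11] show that recurrence of two-player diffusions without drift is governed by the sign of a scaling exponent, which they define through homogeneous supersolutions. We know of no earlier formula or decision procedure for this sign that covers general planar games. We borrow from these works, and from the Lyapunov method [MPW16], the idea of homogeneous test functions. Baker's theorem has served in decision procedures before, for instance in [OW14]. Our contribution is to reduce the game, with its drifts and locations, to one scalar differential equation, and to solve this equation exactly.

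## 2 Definitions

All distributions in the input have finite support and rational probabilities. We write $e_\theta=(\cos\theta,\sin\theta)$.

A *game* consists of a finite set $Q$ of locations, each owned by the *reacher* or by the *opponent*, a *home* location $q_0$, and a finite non-empty set of *moves* for each location. A move is a distribution on $\mathbb Z^2\times Q$. In a configuration $(q,x)$, the owner of $q$ chooses a move, a pair $(z,q')$ is drawn from it, and the next configuration is $(q',x+z)$. Strategies may be randomized and may depend on the whole history. A strategy is *stationary* if it chooses one fixed move in each location.

Unless we say otherwise, a play starts in $q_0$. A *round* ends at each return to $q_0$, and its *displacement* $\xi$ is the total change of the counters. The play *reaches* a set $F\subseteq\mathbb Z^2$ if it visits $\{q_0\}\times F$. The reacher *wins* if it reaches $\{0\}$.

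A game is *regular* if it has the following two properties.

- **(R1)** From every location and under all strategies, the play returns to $q_0$ almost surely.
- **(R2)** There is $c>0$ such that $\mathbb E\langle e_\theta,\xi\rangle^2\ge c$ for all $\theta$ and all strategies.

We use the standard consequences of (R1) for turn-based games [Sha53, FV97]. The length of a round, and hence $|\xi|$, has an exponential tail, uniformly over all strategies. If the moves carry rewards, then the game whose payoff is the expected total reward until the end of the round has a value. The values satisfy the one-step optimality equations, and both players have stationary strategies that are optimal from every location.

A game is *recurrent* if there is a finite set $F$ that the reacher can reach almost surely from every initial vector. It is *transient* if, for every finite set $F$, there is an initial vector from which the opponent can keep the probability of reaching $F$ at most $1/2$. We will see that every regular game is one or the other.

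A *robot game with dice* is a pair $(U,V)$ of finite non-empty sets of distributions on $\mathbb Z^2$. In each round the opponent rolls a die from $V$, then the reacher rolls a die from $U$. This is a game with two locations. It is regular, for example, if no die in $U$ has its support on a line. It is also regular if all dice have mean zero and the sum $\Sigma_u+\Sigma_v$ of the covariance matrices is invertible for all $u\in U$ and $v\in V$.

**Example.** For a rational $t\in[-\frac12,\frac12]$, let the random vector $\zeta_0$ have the following distribution.

| values | $\pm(1,0)$ | $\pm(0,1)$ | $\pm(1,1)$ | $\pm(1,-1)$ |
|---|---|---|---|---|
| probability of each | $3/10$ | $1/10$ | $(1+2t)/20$ | $(1-2t)/20$ |

For $0\le j\le3$, let $v_j$ and $\zeta_j$ be the images of $(1,1)$ and $\zeta_0$ under the rotation of angle $j\pi/2$. In the regular robot game $G_t$, the opponent has the four exact moves $v_j$ and the reacher has the four dice $-v_j+\zeta_j$. We solve it in Section 5.4.

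A game is *noisy* if every move gives positive probability to each of the four pairs $(z,q_0)$ with $|z|=1$. Noisy games are regular. Any counter reachability game with objective $(q_0,0)$ becomes noisy if each move is replaced, with some probability $\delta>0$, by a uniformly chosen such pair.

The next two propositions link recurrence to the exact objective.

**Proposition 1.** *Consider a noisy game and a configuration other than $(q_0,0)$. If the game is recurrent, then the reacher wins almost surely from this configuration. If it is transient, then the opponent can bound the winning probability away from $1$.*

*Proof.* There is $\delta>0$ such that, whatever the players do, any prescribed sequence of $n$ unit steps into $q_0$ occurs with probability at least $\delta^n$. In a recurrent game, the reacher goes to $F$. From there he wins within a bounded number of rounds with probability bounded below, and he starts again if he fails. In a transient game, take $F=\{0\}$ and prescribe a path that avoids $0$ and leads to the vector given by the definition. ∎

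For a robot game, let $A_v=\operatorname{supp}v+\bigcup_{u\in U}\operatorname{supp}u$ and $\mathrm{Pre}(X)=\bigcap_{v\in V}(X-A_v)$. Let $H$ be the least subgroup of $\mathbb Z^2$ such that $\mathrm{Pre}(H)\subseteq H$. The following proof adapts the additivity argument and the gcd computation of [AR13].

**Proposition 2.** *The group $H$ is computable. The reacher wins a robot game with dice almost surely from every initial vector if, and only if, the game is recurrent and $H=\mathbb Z^2$.*

*Proof.* Fix $v\in V$. For any subgroup $H'$, the set $\mathrm{Pre}(H')$ is a union of cosets of $H'$, each of which meets $-A_v$. So we obtain $H$ by starting from $H'=\{0\}$ and adjoining elements of $-A_v$ that lie in $\mathrm{Pre}(H')\setminus H'$, as long as there are any.

The opponent can keep a play that starts outside $H$ outside $H$. Hence both conditions are necessary.

Conversely, let $W$ be the least set that contains $0$ and is closed under $\mathrm{Pre}$. From each $x\in W$, the reacher can guarantee a positive probability of winning within a bounded number of rounds. For $w\in W$, the set $\{x\mid x+w\in W\}$ contains $0$ and is closed under $\mathrm{Pre}$. Thus $W$ is closed under addition, and $W-W$ is a group.

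For every finite set $F\subseteq W-W$ there is $w\in W$ with $w+F\subseteq W$: write the elements of $F$ as differences and add up the subtracted terms. Let $x\in\mathrm{Pre}(W-W)$, and choose $a_v\in A_v$ with $x+a_v\in W-W$ for each $v$. Applying the last remark to these points gives $w\in W$ with $x+w\in\mathrm{Pre}(W)\subseteq W$. So $W-W$ is closed under $\mathrm{Pre}$, and it contains $H=\mathbb Z^2$.

Therefore $W$ contains a translate of the set $F$ given by recurrence. By translation invariance, the reacher can reach this translate almost surely from everywhere, and we conclude as in Proposition 1. ∎

## 3 The recurrence of regular games

In this section, we fix a regular game. We first solve the game on expected displacements, one direction at a time. The variances of the moves that are optimal there define a differential equation, and we prove that this equation determines the winner. The letters $c$ and $C$ denote positive constants that may change from line to line.

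### 3.1 The drift of a round

Let $w_\theta(q)$ be the value of the game that starts in $q$ and stops at the next return to $q_0$, in which the opponent maximizes the expected displacement in direction $e_\theta$. We have
$$w_\theta(q)=\max_\tau\min_\sigma\ \langle e_\theta,m_{\sigma\tau}(q)\rangle ,$$
where $\tau$ and $\sigma$ range over the stationary strategies of the opponent and of the reacher, and $m_{\sigma\tau}(q)\in\mathbb Q^2$ is the expected displacement.

We can thus cut the circle at finitely many directions of integer vectors so that, on each open arc, $w_\theta(q)=\langle e_\theta,m(q)\rangle$ for fixed rational vectors $m(q)$. On such an arc, let $\bar m$ be equal to $m$, except that $\bar m(q_0)=0$. To a move $a$ of a location $q$ we associate the vector
$$d_a=\mathbb E_a[z+\bar m(q')]-m(q).$$
We cut the arc again wherever $e_\theta$ is orthogonal to a non-zero vector among $m(q_0)$ and the $d_a$. We also cut at the multiples of $\pi/2$. Let $S$ be the set of all cuts. From now on, an *arc* is a component of its complement.

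A move is *tight* on an arc if $d_a=0$. By the optimality equations, every location has a tight move. Moreover, if $\theta$ lies in the arc at distance at least $\varepsilon$ from $S$, then $\langle e_\theta,d_a\rangle\le-c\varepsilon$ for the non-tight moves of the opponent, and $\langle e_\theta,d_a\rangle\ge c\varepsilon$ for those of the reacher. Telescoping over the moves $a_1,a_2,\dots$ of a round gives, for all strategies,
$$\mathbb E\,\xi=m(q_0)+\mathbb E\sum_i d_{a_i}.\tag{1}$$

An arc is *outward* if $w_\theta(q_0)>0$ on it, *inward* if $w_\theta(q_0)<0$ on it, and *balanced* if $m(q_0)=0$. There is no other case. On an inward arc, $w_\theta(q_0)\le-c\varepsilon$ at distance at least $\varepsilon$ from $S$.

Consider a balanced arc, and suppose that only tight moves are played. The increments $z+\bar m(q')-m(q)$ are then bounded martingale differences whose sum is $\xi$. Hence the expectation of any quadratic form in $\xi$ is an expected total reward. For tight stationary strategies $\sigma$ and $\tau$, we write
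$$s_{\sigma\tau}(\theta)=\mathbb E\langle e_\theta,\xi\rangle^2=e_\theta^{\top}\Sigma_{\sigma\tau}e_\theta .$$
The matrix $\Sigma_{\sigma\tau}$ is rational and computable, and it is positive definite by (R2). For $\theta$ in the arc and $\beta\in\mathbb R$, we define
$$R(\theta,\beta)=\max_\tau\min_\sigma\frac{s_{\sigma\tau}(\beta+\pi/2)}{s_{\sigma\tau}(\theta)},$$
where $\sigma$ and $\tau$ are stationary and tight on this arc. On inward arcs we set $R=0$. On each of these arcs, $R$ is bounded and Lipschitz. On balanced arcs, $R\ge c$ and $R(\theta,\theta\pm\pi/2)=1$.

Whenever $\theta$ and $\beta$ are given, we write $X=\langle e_\theta,\xi\rangle$ and $Y=\langle e_{\beta+\pi/2},\xi\rangle$.

**Lemma 3.** *Let $\theta$ lie in a balanced arc at distance at least $\varepsilon$ from $S$, let $\beta\in\mathbb R$, and let $R=R(\theta,\beta)$. The reacher has a strategy for one round such that, for every opponent strategy, there is $p\in[0,1]$ with*
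$$\mathbb EX\le-c\varepsilon p\qquad\text{and}\qquad\mathbb E[Y^2-RX^2]\le C\sqrt p .$$
*Symmetrically, the opponent can guarantee $\mathbb EX\ge c\varepsilon p$ and $\mathbb E[Y^2-RX^2]\ge-C\sqrt p$.*

*Proof.* Restrict both players to tight moves, with payoff $\mathbb E[Y^2-RX^2]$. This is a total reward game. Its value is $\max_\tau\min_\sigma\big(s_{\sigma\tau}(\beta+\pi/2)-R\,s_{\sigma\tau}(\theta)\big)$, which is $0$ by definition of $R$. The reacher plays an optimal stationary strategy of this game.

Given an unrestricted opponent strategy, let $p$ be the probability that it plays a non-tight move during the round. The first inequality follows from (1). Now modify this strategy so that it plays tight moves instead, from its first deviation onwards. The payoff becomes at most $0$, and the two plays can be coupled so that they differ with probability at most $p$. The fourth moments of $\xi$ are bounded, so the Cauchy–Schwarz inequality gives the second claim. The proof for the opponent is the same. ∎

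### 3.2 A differential equation

Suppose that no arc is outward. For $|b|<\pi/2$, let $\beta_b$ be the continuous solution on $[0,2\pi]$ of
$$\beta'(\theta)=R(\theta,\beta(\theta))\quad(\theta\notin S),\qquad\beta(0)=b.\tag{2}$$
It is continuous and strictly increasing in $b$. Let $\gamma_b(\theta)=\beta_b(\theta)-\theta$, and let $B$ be the set of $b$ such that $|\gamma_b|<\pi/2$ on $[0,2\pi]$. For $b\in B$, we set
$$I(b)=\int_0^{2\pi}\tan\gamma_b(\theta)\,d\theta,\qquad\Delta(b)=\gamma_b(2\pi)-b .$$

Intuitively, (2) draws a convex curve around the origin, whose point with normal $e_\theta$ has polar angle $\beta(\theta)$. When $I=0$, the two ends of the curve have the same tangent line. They overlap if $\Delta>0$, and they leave a gap if $\Delta<0$.

**Lemma 4.** *Either $B$ is empty, or it is an interval $(b_0,\pi/2)$ and $I$ is an increasing continuous bijection from $B$ to $\mathbb R$.*

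*Proof.* We have $\gamma'=-1$ on inward arcs, and $|\gamma'|\le C(\pi/2-|\gamma|)$ on balanced arcs as long as $|\gamma|\le\pi/2$. So $\gamma_b$ cannot leave $(-\pi/2,\pi/2)$ through $\pi/2$. Hence $B$ is open and upward closed in this interval, and $I$ is continuous and strictly increasing.

As $b$ tends to either end of $B$, the function $\gamma_b$ comes arbitrarily close to one of $\pm\pi/2$. By monotonicity it stays away from the other. These functions have a common Lipschitz constant, and $\tan$ is not integrable near $\pm\pi/2$. So $I$ tends to $\pm\infty$. ∎

**Theorem 5.** *A regular game with an outward arc is transient. A regular game without outward arcs is transient if some $b\in B$ satisfies $I(b)=0$ and $\Delta(b)>0$, and it is recurrent otherwise.*

The theorem follows from Proposition 7, Lemma 8 and Proposition 9 below.

### 3.3 Test functions

A *profile* is an increasing function $\vartheta:\mathbb R\to\mathbb R$ such that, for some $\eta>0$,
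$$\vartheta(\beta+2\pi)=\vartheta(\beta)+2\pi,\qquad|\vartheta(\beta)-\beta|\le\frac\pi2-\eta,\qquad\int_0^{2\pi}\tan(\vartheta(\beta)-\beta)\,d\beta=0 .$$
It defines a function on the plane by
$$\varphi(re_\beta)=\log r+\int_0^\beta\tan(\vartheta(t)-t)\,dt,\qquad\varphi(0)=0.$$
For $x\neq0$ we have $\big|\varphi(x)-\log|x|\big|\le C$. Given $0<\kappa\le1$, let $f=e^{-\kappa\varphi}$. For a round that starts at $x=re_\beta\in\mathbb Z^2\setminus\{0\}$, we define $D$ by
$$\mathbb Ef(x+\xi)=f(x)(1-\kappa D).$$
We also put $\theta=\vartheta(\beta)$ and $h=\langle e_\theta,x\rangle\in[cr,r]$.

**Lemma 6.** *Suppose that $\vartheta$ is differentiable, and that $L\ge1$ bounds both $\vartheta'^2$ and the Lipschitz constant of $\vartheta'$. Then, for all strategies,*
$$D=\frac{\mathbb EX}{h}+\frac{\vartheta'(\beta)\,\mathbb EY^2-(1+\kappa)\,\mathbb EX^2}{2h^2}+O\Big(\frac L{r^3}\Big),\tag{3}$$
*where the constant depends only on the game and on $\eta$.*

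*Suppose instead that each period of $\vartheta$ consists of finitely many such pieces, separated by strictly positive jumps. Then (3) holds with $\ge$ in place of $=$, with right-hand values at the jumps, and with a constant that also depends on $\vartheta$.*

*Proof.* We have $\nabla\varphi(x)=(e_\beta+\tan(\theta-\beta)e_{\beta+\pi/2})/r=e_\theta/\langle e_\theta,x\rangle$. The derivative of $\theta$ along $\xi$ is $\vartheta'Y/r$. So the first two derivatives of $\varphi$ along $\xi$ are $X/h$ and $(\vartheta'Y^2-X^2)/h^2$. This gives the two main terms of (3).

On a disc of radius $cr$ around $x$, the Hessian of $f$ has Lipschitz constant at most $C\kappa Lf(x)/r^3$. Taylor's formula therefore handles the event $|\xi|\le cr$. On the complementary event, $|f(x+\xi)/f(x)-1|/\kappa$ is bounded by a fixed polynomial in $r+|\xi|$, and the main terms are bounded by $CL(1+|\xi|^2)$. By the exponential tail, this event contributes $O(L/r^3)$.

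For the second claim, take the piece that contains $\beta$ and extend it beyond both ends by its tangent lines. The jumps are strictly positive. So, on a fixed neighbourhood of the piece, the extension is below $\vartheta$ on the right and above $\vartheta$ on the left. The function $\tilde\varphi$ obtained from the extension satisfies $\tilde\varphi\le\varphi$ on a disc of radius $cr$ around $x$, with equality at $x$. We apply Taylor's formula to $e^{-\kappa\tilde\varphi}\ge f$. ∎

### 3.4 The strategy of the opponent

**Proposition 7.** *The game is transient if it has an outward arc, or else if some $b\in B$ satisfies $I(b)=0$ and $\Delta(b)>0$.*

*Proof.* For $\theta$ in an outward arc, the opponent can guarantee $\mathbb EX\ge c$ in every round. By the exponential tail, $e^{-\kappa\langle e_\theta,x\rangle}$ is then a supermartingale for small $\kappa>0$, which implies transience.

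In the second case, we first create some slack. Let $R_\varepsilon$ be $(1-\varepsilon)R$ where $\theta$ is at distance at least $\varepsilon$ from $S$, and $0$ elsewhere. Choose $b_1<b<b_2$ in $B$ such that $\Delta>0$ on $[b_1,b_2]$. We have $I(b_1)<0<I(b_2)$. By Gronwall's lemma, the solutions of $\beta'=R_\varepsilon(\theta,\beta)$ converge uniformly to those of (2) as $\varepsilon\to0$. So, for a small $\varepsilon$ that we now fix, the modified equation has a solution with $|\gamma|<\pi/2$, $I=0$ and $\Delta>0$. We reuse the letter $b$ for its initial value.

The right-continuous inverse $\vartheta$ of this solution is defined on $[b,b+2\pi+\Delta)$ and takes its values in $[\varepsilon,2\pi-\varepsilon]$. It has finitely many pieces, separated by jumps of size at least $2\varepsilon$. On each piece, $\vartheta(\beta)$ lies in a balanced arc at distance at least $\varepsilon$ from $S$, and
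$$\vartheta'(\beta)=\frac1{(1-\varepsilon)R(\vartheta(\beta),\beta)}.$$

Next we remove the overlap. Let $g(\beta)=\tan(\vartheta(\beta)-\beta)$. Since $I=0$,
$$\int_b^{b+2\pi+\Delta}g=-\int_0^{2\pi}(1+\gamma')\tan\gamma\,d\theta=\int_b^{b+\Delta}\tan(-\beta)\,d\beta .$$
For $\beta\in[b,b+\Delta)$ we have $g(\beta+2\pi)\le\tan(-\beta)\le g(\beta)$, because $0\le\vartheta\le2\pi$. Hence $\int_t^{t+2\pi}g$ is nonnegative at $t=b$ and nonpositive at $t=b+\Delta$. Choose $t$ where it vanishes, restrict $\vartheta$ to $[t,t+2\pi)$, and extend it by $\vartheta(\beta+2\pi)=\vartheta(\beta)+2\pi$. We obtain a profile, whose new jump also has size at least $2\varepsilon$.

Let $\kappa=\varepsilon/2$. In a round that starts at $re_\beta$, the opponent plays the strategy of Lemma 3 for $(\vartheta(\beta),\beta)$. Then $\vartheta'\,\mathbb EY^2\ge(1+\varepsilon)\mathbb EX^2-C\sqrt p$. Lemma 6 and (R2) give
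$$D\ge\frac{c\varepsilon p}r-\frac{C\sqrt p}{r^2}+\frac{c\varepsilon}{r^2}-O(r^{-3}).$$
The sum of the first two terms is at least $-C/(\varepsilon r^3)$. So $D\ge0$ when $r$ exceeds some $r_0$. For $\rho\ge r_0$, the function $f$ is thus a positive supermartingale until the disc of radius $\rho$ is reached. From $x$, this happens with probability at most $C(\rho/|x|)^\kappa$. ∎

### 3.5 The strategy of the reacher

We suppose here that no arc is outward. A *barrier* is a Lipschitz function $\beta$ on $[0,2\pi]$ such that $\beta'\ge R(\theta,\beta)$ almost everywhere, and
$$|\beta(\theta)-\theta|<\frac\pi2,\qquad\beta(2\pi)\le\beta(0)+2\pi,\qquad\int_0^{2\pi}\tan(\beta(\theta)-\theta)\,d\theta=0.$$

**Lemma 8.** *If no $b\in B$ satisfies $I(b)=0$ and $\Delta(b)>0$, then there is a barrier.*

*Proof.* If $B\ne\emptyset$, take $\beta_b$ for the zero $b$ of $I$.

Suppose that $B=\emptyset$, and write $y=\beta-\theta+\pi/2$. For $\delta>0$, replace the right-hand side of (2) on inward arcs by $\max(0,1-y/\delta)$. On these arcs we now have $y'=-\min(1,y/\delta)$. So the solutions stay in $0<y<\pi$. They satisfy $\beta'\ge R$ and $-1\le y'\le C\min(y,\pi-y)$, where $C$ does not depend on $\delta$.

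Since $B$ is empty, every solution has $y<\delta$ somewhere, hence $y(2\pi)\le\delta e^{2\pi C}$. Therefore, for a small $\delta_0$, we have $\beta(2\pi)\le\beta(0)+2\pi$ whenever $(b,\delta)\in[0,\pi/2)\times(0,\delta_0]$. The integral of $\tan(\beta-\theta)$ is continuous on this connected set. As in Lemma 4, it tends to $+\infty$ when $\delta=\delta_0$ and $b\to\pi/2$, and to $-\infty$ when $b=0$ and $\delta\to0$. So it vanishes somewhere. ∎

A barrier may have no slack at all, and its inverse need not be smooth. The reacher deals with this by using finer approximations as the counters grow.

**Proposition 9.** *If there is a barrier, then the game is recurrent.*

*Proof.* Constants may now depend on the barrier, but not on the small parameter $\varepsilon$.

*Step 1: smoothing.* Extend the barrier from $[0,2\pi)$ to $\mathbb R$ by $\beta(\theta+2\pi)=\beta(\theta)+2\pi$. The extension is nondecreasing, and it can jump only at multiples of $2\pi$. By (R2), there is a constant $M$ such that $\mathbb EY^2/M\le\mathbb EX^2/2$ for all angles and all strategies.

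Let $\chi_\varepsilon$ be a standard even mollifier supported in $(-\varepsilon,\varepsilon)$. Let $\psi$ be a smooth $2\pi$-periodic function with values in $[\varepsilon,2M]$ and with $|\psi'|\le C/\varepsilon$. We choose it equal to $2M$ within distance $\varepsilon$ of $S$, and equal to $\varepsilon$ beyond distance $2\varepsilon$. Its mean $\bar\psi$ is $O(\varepsilon)$. Put
$$\beta_\varepsilon(\theta)=t+\frac{(\beta*\chi_\varepsilon)(\theta)+\int_0^\theta\psi}{1+\bar\psi}.$$
Then $\beta_\varepsilon(\theta)-\theta$ is $2\pi$-periodic. For small $t$ and $\varepsilon$, it stays in a fixed compact subset of $(-\pi/2,\pi/2)$. On $[\varepsilon,2\pi-\varepsilon]$ we have $\beta_\varepsilon=\beta+t+O(\varepsilon)$. So $\int_0^{2\pi}\tan(\beta_\varepsilon-\theta)\,d\theta$ is $O(\varepsilon)$ at $t=0$, and its derivative in $t$ is at least $2\pi$. We choose $t=O(\varepsilon)$ that makes it vanish.

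By construction:

- $\beta_\varepsilon'\ge\varepsilon/2$ and $|\beta_\varepsilon''|\le C\varepsilon^{-2}$ everywhere;
- $\beta_\varepsilon'\ge M$ within distance $\varepsilon$ of $S$;
- $\beta_\varepsilon'\ge R(\theta,\beta_\varepsilon)/(1+C_1\varepsilon)$ on balanced arcs at distance at least $\varepsilon$ from $S$, for a constant $C_1$, because $R$ is Lipschitz and bounded below there.

Let $\vartheta$ be the inverse of $\beta_\varepsilon$. It is a profile, by the change of variables used in Proposition 7. Lemma 6 applies to it with $L=C\varepsilon^{-5}$ and with $\eta$ independent of $\varepsilon$.

*Step 2: one round.* Let $\kappa=(C_1+1)\varepsilon$. We claim that, for small $\varepsilon$, the reacher can guarantee
$$D\le-c\varepsilon/r^2\qquad\text{whenever }r\ge\varepsilon^{-7}.\tag{4}$$
In this range, the error term in (3) is $O(\varepsilon^2/r^2)$. There are three cases for $\theta=\vartheta(\beta)$.

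- If $\theta$ is within distance $\varepsilon$ of $S$, the reacher plays optimally for $w_\theta$. Then $\mathbb EX\le0$, because $w_\theta(q_0)$ is continuous and no arc is outward. Since $\vartheta'\le1/M$, the second term of (3) is at most $-c/r^2$.
- Otherwise, if $\theta$ is in an inward arc, he plays in the same way. The first term of (3) is at most $-c\varepsilon/r$, and the second is at most $C/(\varepsilon r^2)$.
- Otherwise he uses Lemma 3, so that $\vartheta'\,\mathbb EY^2\le(1+C_1\varepsilon)\mathbb EX^2+C\sqrt p$. The main terms of (3) add up to at most
$$-\frac{c\varepsilon p}r+\frac{C\sqrt p}{r^2}-\frac{c\varepsilon}{r^2}\ \le\ \frac C{\varepsilon r^3}-\frac{c\varepsilon}{r^2}.$$

In each case (4) follows.

*Step 3: changing scales.* The *level* of $x$ is the least $n\ge0$ such that $|x|\le\exp(10^n)$. From a vector of large level $n$, the reacher plays a *stage*: he applies Step 2 with $\varepsilon=\exp(-10^{n-1}/7)$ until a round ends with $\log|x|\le10^{n-1}$ (success) or with $\log|x|\ge5\cdot10^n$ (failure).

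Let $\Psi=(1-f)/\kappa$, so that $-C\le\Psi\le\varphi$. By (4), each round of the stage decreases $\Psi$ by at least $\exp(-C\,10^n)$ in expectation. Initially $\Psi\le10^n+C$. So the expected number of rounds in the stage is at most $\exp(C\,10^n)$.

Since $\kappa\,10^n\to0$, we have $\Psi\ge(5-o(1))10^n$ after a failure. By optional stopping, the probability of failure is at most $1/4$ for large $n$.

For $j\ge1$, ending at level at least $n+1+j$ requires a round with $|\xi|\ge\frac12\exp(10^{n+j})$. This has probability at most $\exp\big(C\,10^n-c\exp(10^{n+j})\big)$, and the sum of these bounds over $j$ tends to $0$.

Consequently there is $n_0$ such that, for $n>n_0$, a stage decreases the level by at least $1/4$ in expectation. Levels are nonnegative, so the play almost surely reaches the finite set of vectors of level at most $n_0$. ∎

## 4 The recurrence of games with fair dice

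A game is *fair* if the counter update of every move has mean zero. Then all arcs are balanced and all moves are tight, so $R$ is given by a single formula. The *index* of a fair regular game is
$$T=\int_0^{2\pi}k(\theta)\,d\theta,\qquad\text{where}\quad k(\theta)=\max_\tau\min_\sigma\frac{s'_{\sigma\tau}(\theta)}{2s_{\sigma\tau}(\theta)} .$$
In a robot game, $\sigma$ and $\tau$ are dice $u$ and $v$, and $\Sigma_{\sigma\tau}=\Sigma_u+\Sigma_v$.

**Theorem 10.** *A fair regular game is recurrent if, and only if, $T\le0$.*

*Proof.* We construct a first integral of (2). Call a pair of vectors $(\ell_1,\ell_2)$ *neutral* if
$$\det(\ell_1,\ell_2)=1\qquad\text{and}\qquad\max_\tau\min_\sigma\ \ell_1^\top\Sigma_{\sigma\tau}\ell_2=0 .$$
Write $\ell_1=\rho e_\omega$ with $\rho>0$. Since $e_\omega^\top\Sigma_{\sigma\tau}e_{\omega+\pi/2}=s'_{\sigma\tau}(\omega)/2$, the pair is neutral exactly when $\ell_2=(e_{\omega+\pi/2}-k(\omega)e_\omega)/\rho$. Hence, along any locally Lipschitz family of neutral pairs,
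$$d\Big(\log\rho+\int_0^\omega k\Big)=\det(d\ell_1,\ell_2).\tag{5}$$

For $|\beta-\theta|<\pi/2$, put $\gamma=\beta-\theta$, $R=R(\theta,\beta)$ and
$$y=\frac{R^{1/4}e_\theta}{\sqrt{\cos\gamma}},\qquad z=\frac{R^{-1/4}e_{\beta+\pi/2}}{\sqrt{\cos\gamma}},\qquad\ell_1=\frac{z+y}{\sqrt2},\qquad\ell_2=\frac{z-y}{\sqrt2}.$$
We have $\det(\ell_1,\ell_2)=\det(y,z)=1$ and
$$\ell_1^\top\Sigma_{\sigma\tau}\ell_2=\frac{s_{\sigma\tau}(\beta+\pi/2)-R\,s_{\sigma\tau}(\theta)}{2\sqrt R\cos\gamma}.$$
So this pair is neutral. Choose the argument $\omega$ of $\ell_1$ in $(\theta,\theta+\pi)$, and let $N(\theta,\beta)=\log\rho+\int_0^\omega k$. By (5), and because $\det(y,z)$ is constant,
$$dN=\frac{\det(y,dy)-\det(z,dz)}2=\frac{R\,d\theta-d\beta}{2\sqrt R\cos\gamma}.$$
This holds almost everywhere. It then holds everywhere, since $N$ is locally Lipschitz and the right-hand side is continuous.

Thus $N$ is constant along the solutions of (2) and strictly decreasing in $\beta$. Moreover $N(\theta+2\pi,\beta+2\pi)=N(\theta,\beta)+T$. There is no inward arc, so $B=(-\pi/2,\pi/2)$, and every $b\in B$ satisfies
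$$N(0,b)=N(2\pi,b+\Delta(b)+2\pi)=N(0,b+\Delta(b))+T .$$
Hence $\Delta(b)$ has the sign of $T$. We conclude by Lemma 4 and Theorem 5. ∎

When nobody has a choice, $k$ is the derivative of a periodic function, so $T=0$. This is Pólya's case. When only the opponent has a choice, $k$ is a maximum of such derivatives, and $T>0$ as soon as two of the matrices are not proportional. The next result says that giving the reacher the same dice restores the balance exactly.

**Corollary 11.** *Let $U$ and $V$ be sets of dice of mean zero such that every $\Sigma_u+\Sigma_v$ is invertible. The robot games $(U,V)$ and $(V,U)$ have opposite indices, so at least one of them is recurrent. If $U=V$, then the game is recurrent.*

*Proof.* In $(U,V)$, the max–min in the definition of a neutral pair is $\max_v\ell_1^\top\Sigma_v\ell_2+\min_u\ell_1^\top\Sigma_u\ell_2$. Therefore, if $(\ell_1,\ell_2)$ is neutral for $(U,V)$, then $(\ell_2,-\ell_1)$ is neutral for $(V,U)$.

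Take $\ell_1=e_\omega$ and $\ell_2=e_{\omega+\pi/2}-k(\omega)e_\omega$ for $0\le\omega\le2\pi$. Both vectors turn once around the origin. By (5), the two indices are $\oint\det(d\ell_1,\ell_2)$ and $\oint\det(\ell_1,d\ell_2)$. Their sum is $\oint d\det(\ell_1,\ell_2)=0$. ∎

## 5 The decidability of recurrence

We now return to arbitrary regular games. We first solve (2) in closed form, then recall the number-theoretic tool, and then give the algorithm. At the end of the section, we show that transcendental numbers cannot be avoided.

### 5.1 Solving the equation

**Proposition 12.** *Consider a regular game without outward arcs, and let $B^+=\{b\in B\mid\Delta(b)>0\}$.*

1. *The images of $B$ and $B^+$ under $\tan$ are finite unions of open intervals, whose endpoints are algebraic or infinite and can be computed.*
2. *Given $b\in B$ such that $\tan b$ is algebraic, one can compute an expression $I(b)=\sum_j\lambda_j\log\alpha_j$ with complex algebraic numbers $\lambda_j$ and $\alpha_j\neq0$.*

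*Proof.* Let $b\in B$ and $\alpha(\theta)=\beta_b(\theta)+\pi/2$. The function $\alpha$ is nondecreasing and $0<\alpha(\theta)-\theta<\pi$. We first bound the number of changes in the pair of strategies that attains the max–min in $R$.

Let $s_1$ and $s_2$ be two of the functions $s_{\sigma\tau}$. If they are proportional, they give the same ratio $s_i(\alpha)/s_i(\theta)$. Otherwise, write their matrices as $P^\top\mathrm{diag}(\mu_1,\mu_2)P$ and $P^\top P$, with $\det P>0$ and $\mu_1\ne\mu_2$. Let $\tilde\theta$ be a continuous argument of $Pe_\theta$. The map $\theta\mapsto\tilde\theta$ is strictly increasing and commutes with adding $\pi$, and
$$s_1(\theta)/s_2(\theta)=\mu_1\cos^2\tilde\theta+\mu_2\sin^2\tilde\theta .$$
So the two ratios are equal if, and only if, $\tilde\alpha\equiv\pm\tilde\theta\pmod\pi$. The plus sign is excluded because $0<\tilde\alpha-\tilde\theta<\pi$. On $[0,2\pi]$, the sum $\tilde\alpha+\tilde\theta$ increases strictly, by less than $5\pi$ in total. Hence the ratios are equal at most five times.

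We can therefore split $[0,2\pi]$, at the points of $S$ and at these times, into a number of pieces that has a computable bound independent of $b$. On an inward piece, $\beta$ is constant. On a balanced piece, $\beta'=s(\beta+\pi/2)/s(\theta)$ for a single function $s$. With $g=\tan\gamma$, we have
$$s(\beta+\pi/2)=\cos^2\gamma\,\big(s(\theta+\pi/2)-g\,s'(\theta)+g^2s(\theta)\big)$$
and $s(\theta+\pi/2)-s(\theta)=s''(\theta)/2$. The equation becomes $(sg)'=s''/2$, that is,
$$s(\theta)\tan\gamma(\theta)=\tfrac12s'(\theta)+K\quad\text{for a constant }K.\tag{6}$$

A solution is thus described by boundedly many breakpoints, constants and choices of $s$. We encode an angle $\theta$ by its quadrant and by $e_\theta$, and we note that $e_\beta$ is the unit vector along $e_\theta+\tan\gamma\,e_{\theta+\pi/2}$. A description is correct when the following conditions hold:

- the values of $\tan\gamma$ agree at the breakpoints;
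- $\langle e_\beta,e_\theta\rangle>0$ throughout each closed inward piece;
- the chosen $s$ attains the max–min throughout each balanced piece.

These are first-order conditions over the ordered field of reals, with rational coefficients. So is $\tan\gamma(2\pi)>\tan\gamma(0)$. The sets $B$ and $B^+$ are open, and effective quantifier elimination [BPR06] gives the first claim.

When $\tan b$ is algebraic, the same method yields a description with algebraic parameters. An inward piece $[\theta_1,\theta_2]$ contributes $\log\cos\gamma(\theta_2)-\log\cos\gamma(\theta_1)$ to $I(b)$. By (6), a balanced piece with matrix $\Sigma$ contributes
$$\frac12\log\frac{s(\theta_2)}{s(\theta_1)}+\frac{K\,\omega}{\sqrt{\det\Sigma}},\tag{7}$$
where $\omega\in(0,\pi)$ is the angle between $\Sigma^{1/2}e_{\theta_1}$ and $\Sigma^{1/2}e_{\theta_2}$. Indeed, the argument of $\Sigma^{1/2}e_\theta$ has derivative $\sqrt{\det\Sigma}/s(\theta)$. Finally, $e^{i\omega}$ is algebraic and $\omega=-i\log e^{i\omega}$. ∎

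### 5.2 A theorem by Baker

Numerical approximation finds the sign of $I(b)$ unless $I(b)=0$. The following consequence of [Bak75, Theorem 3.1] handles that case.

**Theorem 13 (Baker).** *Given non-zero algebraic numbers $\alpha_j$ with chosen logarithms, and algebraic numbers $\lambda_j$, one can compute a rational $\delta>0$ such that $\Lambda=\sum_j\lambda_j\log\alpha_j$ satisfies either $\Lambda=0$ or $|\Lambda|>\delta$.*

When $\Lambda$ is real, we obtain its sign by evaluating it with an error below $\delta/3$.

### 5.3 The algorithm

**Algorithm 1.** *Input:* a regular game.

1. Compute the arcs, their tight moves and the matrices $\Sigma_{\sigma\tau}$. If some arc is outward, return *transient*.
2. Compute $B$ and the components of $B^+$.
3. For each component $(b_1,b_2)$, compute the signs of $I(b_1)$ and $I(b_2)$. Here $I$ is $-\infty$ at the lower end of $B$ and $+\infty$ at its upper end. If $I(b_1)<0<I(b_2)$, return *transient*.
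4. Return *recurrent*.

**Theorem 14.** *Algorithm 1 decides whether a regular game is recurrent or transient.*

*Proof of termination.* Step 1 enumerates the stationary strategies and solves rational linear systems. Step 2 is effective by Proposition 12. In Step 3, an endpoint that is not an end of $B$ lies in $B$ and has an algebraic tangent. Its sign is computable by Proposition 12 and Theorem 13. ∎

*Proof of correctness.* By Lemma 4, the test in Step 3 succeeds for some component exactly when $I$ has a zero in $B^+$. We conclude by Theorem 5. ∎

Together with Propositions 1 and 2, this solves the exact reachability problems.

**Corollary 15.** *The following problems are decidable.*

1. *Given a noisy game and a configuration, does the reacher win almost surely from it?*
2. *Given a regular robot game with dice, does the reacher win almost surely from every initial vector?*

### 5.4 A transcendental threshold

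We now solve the games $G_t$ of Section 2.

**Theorem 16.** *Let $\omega=\arccos(t/\sqrt2)$. The reacher wins $G_t$ almost surely from every initial vector if, and only if,*
$$\omega\cot\omega\ \ge\ \frac{\log2}6 .$$
*This condition is equivalent to $t\ge t^*$, for a transcendental number $t^*\approx0.109$.*

*Proof.* The four unit vectors belong to every set $A_v$, so $H=\mathbb Z^2$. By Proposition 2, we only have to decide recurrence.

The arcs are the four quadrants, and they are balanced. On quadrant $j$, the only tight moves are $v_j$ and $-v_j+\zeta_j$. Up to the factor $2/5$, the covariance matrix of $\zeta_0$ is $\begin{pmatrix}2&t\\t&1\end{pmatrix}$. On the first quadrant, (6) gives
$$2\tan\gamma(0)-t=K=\tan\gamma(\pi/2)+t .$$
So $\tan\gamma-2t$ doubles across this quadrant, and by symmetry across each of the others. Hence $\Delta(b)>0$ if, and only if, $\tan b>2t$. By Theorem 5, the game is recurrent if, and only if, $I(\arctan2t)\ge0$.

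For this initial value, $K=3t$ on each quadrant, and the angle in (7) is $\omega$. Thus
$$I(\arctan 2t)=4\Big(\frac12\log\frac12+\frac{3t\,\omega}{\sqrt{2-t^2}}\Big)=12\,\omega\cot\omega-2\log2 .$$
This expression is strictly increasing in $t$, negative at $t=0$ and positive at $t=1/2$. Let $t^*$ be its zero.

If $t^*$ were algebraic, then $e^{i\omega}$ would be algebraic too. The quotient $\log(e^{i\omega})/\log2=\frac i6\tan\omega$ would be algebraic and not rational. This contradicts the Gelfond–Schneider theorem [Bak75], by which a quotient of two non-zero logarithms of algebraic numbers is rational or transcendental. ∎

In particular, even when the supports of the dice are fixed, no Boolean combination of polynomial inequalities in the probabilities, with algebraic coefficients, characterizes recurrence.

## 6 Conclusion and perspectives

We have shown that the recurrence of regular games on the grid is decidable, and that for fair dice it is given by the sign of one integral.

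We do not determine the complexity of the problem, and we do not treat degenerate games, which violate (R2). Condition (R1) is used to reduce a game with locations to its rounds, and we do not know whether noise on the counters alone suffices for decidability. Finally, the reduction to an ordinary differential equation is specific to the plane. We leave open whether recurrence is decidable in dimension three, even for fair dice.
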